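# On the rate of convergence of all trial points when the global minimum value is known

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi, Lucidi and Piccialli showed that a partition-based algorithm which knows the global minimum value $f^*$ can drive its whole sequence of trial points $x_t$ to the global minimum points, without knowing the Lipschitz constant. We ask how fast this can happen, on a box in $\mathbb R^n$ and with exact function values. We give a selection strategy for which $f(x_t)-f^*=O(t^{-1/n})$ on every Lipschitz function, and $O(t^{-2/n})$ if the minimum points are nondegenerate. A second strategy also converges on every Lipschitz function, and does so geometrically in the nondegenerate case. Our main result shows that no algorithm, deterministic or randomized, combines the two advantages. If $f(x_t)-f^*=o(t^{-2/n})$ almost surely on all $C^\infty$ functions with a single nondegenerate minimum point, then convergence is arbitrarily slow on $C^1$ functions. More generally, suppose that an algorithm guarantees any rate at all on $C^1$ functions. Then, for each local shape of an isolated interior minimum (smooth away from the minimum point), there is a function of that shape on which, with positive probability, the number of poor trials is of the order of the classical integral of Lipschitz branch and bound. Both our strategies match this bound.

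**Keywords** Global optimization · Partition-based algorithm · Known optimal value · Rate of convergence · Lower bound

## 1 Introduction

Let $\mathcal D$ be a box in $\mathbb R^n$, rescaled to $[0,1]^n$, and let $f$ be a Lipschitz function on $\mathcal D$ whose Lipschitz constant is not available. We study the problem

$$\operatorname{glob}\min_{x\in\mathcal D} f(x) \tag{1}$$

when its optimal value $f^*$ is given in advance. This happens, for instance, when $f$ is the norm of the residual of a solvable system of equations. An algorithm computes exact values of $f$ at trial points $x_1,x_2,\dots$.

Without global information on $f$, a convergent method has to sample densely [14], as DIRECT does [7]. With suitable overestimates of the Lipschitz constant, the trial points can be made to accumulate only at global minimum points [13]. Liuzzi, Lucidi and Piccialli [9, Proposition 7] proved that, for continuously differentiable $f$, the value $f^*$ can replace such estimates. Their result gives $f(x_t)\to f^*$ for the whole sequence, and not only for the record values. It gives no rate. This leads to our question: *once $f^*$ is known, how soon can an algorithm stop making poor trials for good?*

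The available complexity results concern other quantities. For the best value found, one can adapt to unknown smoothness with little loss [2,11]. For certifying an accuracy $\epsilon$ with a known Lipschitz constant, the cost is governed by the integral of $(f-f^*+\epsilon)^{-n}$. This was proved in one dimension in [6], in any dimension up to a logarithm in [1], and without the logarithm in [16]; see also [12], and [4] for the related cluster effect. These lower bounds compare $f$ with functions having a different optimal value. They do not apply when $f^*$ is known, since certification is then free.

Bounds valid for every trial have been studied for stochastic bandits in [8], where elimination methods are shown to obey near-optimal bounds of this kind and some optimistic methods are shown not to. For the cumulative regret of noisy problems, adapting to the smoothness has a polynomial cost [5,10], which disappears when the optimal value is known [10].

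We find that, for the convergence of all trial points, the obstacle to adaptation remains even with $f^*$ known and without noise. Put

$$J_f(\epsilon)=\int_{\{f-f^*>\epsilon\}}\frac{dx}{(f(x)-f^*)^n}.$$

We give a partition-based algorithm which makes $O(J_f(\epsilon/2))$ trials with error above $\epsilon$ on every Lipschitz function. One version guarantees the rate $t^{-1/n}$. The other converges geometrically when the minimum points are nondegenerate.

Our main result, Proposition 8, concerns arbitrary algorithms. Suppose that an algorithm guarantees some rate on $C^1$ functions, however slow, with a constant that may depend on the function. Take any $C^1$ function with a single interior minimum point, smooth away from that point. Then there is an arbitrarily small perturbation $f$ of it, with the same local shape, on which the number of trials with error above $\epsilon$ is at least a constant times $J_f(2\epsilon)$. For a randomized algorithm this holds with probability bounded away from zero. Thus asking for a rate brings back the cost of certification.

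Two consequences stand out. An algorithm that beats $t^{-2/n}$ on smooth nondegenerate functions is arbitrarily slow on $C^1$ functions. An algorithm with any rate on $\alpha$-Hölder functions cannot guarantee a rate better than $t^{-\alpha/n}$ even on $C^\infty$ functions.

Section 2 fixes the terminology and shows that the strategy of [9] can be arbitrarily slow. Section 3 presents the algorithm, Sect. 4 proves the lower bound, and Sect. 5 draws its consequences.

## 2 Rates of convergence of the trial points

From now on we subtract $f^*$ from $f$, so that $f^*=0$. We write $X^*$ for the set of global minimum points, $B(x;r)$ for the open Euclidean ball, and $\omega_n$ for the volume of the unit ball.

### 2.1 Algorithms and rates

An *algorithm* is a sequence of measurable rules

$$x_t=A_t(\xi,f(x_1),\dots,f(x_{t-1}))\in\mathcal D,\qquad t=1,2,\dots,$$

where the random seed $\xi$ does not depend on $f$. A method that stops at a minimum point is regarded as repeating that point. The sequence $\{x_t\}$ is the *run on $f$*. All runs use the same seed, which gives the following property.

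**Property 1** *If two functions agree outside a set $S$, their runs coincide up to and including the first trial point in $S$.*

A *rate* is a positive nonincreasing sequence $\psi=\{\psi_t\}$ tending to zero. An algorithm *has the rate $\psi$ on a class $\mathcal F$* if, for every $f\in\mathcal F$,

$$\mathbb P\Big(\sup_t f(x_t)/\psi_t<\infty\Big)>0.$$

For a deterministic algorithm this means $f(x_t)=O(\psi_t)$, with a constant depending on $f$. We ask only for positive probability because this makes the lower bounds stronger. An algorithm with no rate on $\mathcal F$ is *arbitrarily slow* on $\mathcal F$: for every rate $\psi$ there is an $f\in\mathcal F$ with $\limsup_t f(x_t)/\psi_t=\infty$ almost surely.

The number of poor trials and the index of the last one are

$$N_f(\epsilon)=|\{t: f(x_t)>\epsilon\}|,\qquad T_f(\epsilon)=\sup\{t:f(x_t)>\epsilon\},$$

with $\sup\emptyset=0$. Clearly $N_f\le T_f$. Besides $J_f$ we use

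$$\bar J_f(\epsilon)=\int_{\mathcal D}\frac{dx}{(f(x)+\epsilon)^n}.$$

Both integrals are at most $\epsilon^{-n}$. Suppose that $X^*$ is finite and that, for some $\mu_1,\mu_2,q>0$,

$$\mu_1\operatorname{dist}(x,X^*)^q\le f(x)\le\mu_2\operatorname{dist}(x,X^*)^q\quad\text{on }\mathcal D. \tag{2}$$

If $q>1$, integration in polar coordinates gives

$$J_f(\epsilon)\asymp\bar J_f(\epsilon)\asymp\epsilon^{-n(1-1/q)}\quad\text{as }\epsilon\to0, \tag{3}$$

where $\asymp$ means equality up to positive constant factors. We call a Lipschitz function *nondegenerate* if $X^*$ is finite and (2) holds with $q=2$. This covers $C^2$ functions whose global minimum points are interior and have positive definite Hessians.

### 2.2 Selection by the smallest lower estimate

Choice 3 of [9] fixes $\tilde L>0$ and an exponent $p$. To a hyperinterval with representative point $c^i$ and diagonal $d^i$ it assigns the number $R^i=f(c^i)^p-\tilde Ld^i$. If the least of these numbers is negative, the hyperintervals attaining it are divided. Otherwise a largest hyperinterval is divided, possibly with others.

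A large hyperinterval whose $R^i$ is barely negative is therefore divided very late. The following proposition shows that this can spoil every rate, even on parabolas.

**Proposition 1** *Let $n=1$, $p=1$ and $\tilde L=2$, and use Choice 3 of [9] with trisection and midpoint sampling. Let $f_z(x)=(x-z)^2$. For every rate $\psi$, the set of $z\in(0,1)$ such that $\limsup_t f_z(x_t)/\psi_t=\infty$ is residual.*

*Proof* An interval of length $d$ containing $z$ has $R\le d^2/4-2d\le-d$. Hence the least $R^i$ is always negative. Since $R\ge-2d$ for every interval, only finitely many triadic intervals have $R$ below a given negative number. Therefore every generated interval with $R<0$ is eventually divided.

Choose $\delta_j\in(0,3^{-j})$ such that $\psi_t\le3^{-j}/j$ for $t>\log_3(1/\delta_j)$. Let $G_j$ be the open set of those $z$ for which some triadic interval $Q$, of length $d=3^{-j}$ and midpoint $c$, satisfies

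$$-\delta_j<(c-z)^2-2d<0.$$

Let $z\in G_j$. An ancestor of $Q$ has length $d'\in[3d,1]$, so its midpoint $c'$ satisfies

$$|c'-z|<\sqrt{2d}+d'/2\le(\sqrt{2/3}+1/2)\sqrt{d'}<\sqrt{2d'}.$$

Thus $Q$ and all its ancestors have $R<0$, and $Q$ is eventually divided. At that iteration all intervals have $R>-\delta_j$, so the one containing $z$ is shorter than $\delta_j$. More than $\log_3(1/\delta_j)$ trials have therefore been made. One of the two new trial points in $Q$ has $f_z(x_t)\ge f_z(c)>d\ge j\psi_t$.

Every point of $(0,1)$ is within $O(3^{-j/2})$ of $G_j$. Hence $\bigcup_{j\ge m}G_j$ is open and dense for each $m$, and the set of $z$ lying in infinitely many $G_j$ is residual. □

## 3 A threshold selection strategy

The remedy is to use the test of [9] only to decide which cubes are eligible, and to divide a largest eligible cube. This is the order used in breadth-first branch and bound, and it parallels the elimination methods of [8]. An optional second threshold favors nondegenerate functions. Below, $c^i$ and $d^i$ are the center and the diagonal of the closed cube $\mathcal D^i$.

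**Partition-based on thresholds algorithm (PBT)**

**Data:** $a_0>0$ and $b_0\in(0,\infty]$. Set $a=a_0$, $b=b_0$, $\mathcal D^0=\mathcal D$, $I_0=\{0\}$ and $k=0$. Evaluate $f(c^0)$.

**Step 1:** While no $i\in I_k$ satisfies $f(c^i)\le ad^i$, double $a$.

**Step 2:** While the set
$$E_k=\{i\in I_k: f(c^i)\le\min\{ad^i,\,b(d^i)^2\}\}$$
is empty, double $b$.

**Step 3:** Choose $i\in E_k$ with the largest $d^i$. Divide $\mathcal D^i$ into $3^n$ equal cubes and evaluate $f$ at the $3^n-1$ new centers.

**Step 4:** Let $I_{k+1}$ index the new partition, increase $k$ by one and return to Step 1.

Let $f$ have Lipschitz constant $L$, and put $\Lambda=2\max\{a_0,L\}$. A cube containing a minimum point has $f(c^i)\le Ld^i/2$. Hence $a$ is doubled finitely many times and $a\le\Lambda/2$ throughout. It follows that every divided cube, of diagonal $d$, satisfies

$$f(y)\le ad+Ld/2\le\Lambda d\quad\text{for all }y\text{ in the cube}. \tag{4}$$

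The number of poor trials can now be bounded for every $b_0$. The proof is a packing argument of the kind used in [1,12].

**Proposition 2** *For every $b_0\in(0,\infty]$ and every $L$-Lipschitz $f$, Algorithm PBT satisfies*

$$N_f(\epsilon)\le\omega_n^{-1}(16\sqrt n\,\Lambda)^nJ_f(\epsilon/2)\quad\text{for all }\epsilon>0.$$

*In particular, $f(x_t)\to0$ and $\min_{s\le t}f(x_s)=O(t^{-1/n})$.*

*Proof* The trial points are distinct. Let $s_x$ be the side of the cube having the trial point $x$ as its center when $x$ is evaluated. By (4), $f(x)\le3\sqrt n\Lambda s_x$. The same bound holds for $x_1$ by Lipschitz continuity.

Let $x\ne x'$ be trial points with $s_{x'}\le s_x$. Both are centers of cubes of the uniform grid of side $s_{x'}$, so $\|x-x'\|\ge s_{x'}$. Hence

$$f(x')\le3\sqrt n\Lambda\|x-x'\|,\qquad f(x)\le f(x')+L\|x-x'\|\le4\sqrt n\Lambda\|x-x'\|.$$

The balls $B(x;r_x)$ with $r_x=f(x)/(8\sqrt n\Lambda)$ are therefore disjoint. They lie in $\mathcal D$ because $r_x<s_x/2$.

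On $B(x;r_x)$ we have $f(x)/2\le f\le2f(x)$. So, if $f(x)>\epsilon$, this ball contributes at least $\omega_n(16\sqrt n\Lambda)^{-n}$ to $J_f(\epsilon/2)$. Summing over these balls gives the bound. The last assertions follow from $J_f(\epsilon/2)\le(2/\epsilon)^n$. □

### 3.1 One threshold: a guaranteed rate

When the second threshold is switched off, the poor trials are made early.

**Proposition 3** *Let $b_0=\infty$.*

(i) *For every $L$-Lipschitz $f$ there is a $t_0$ such that*
$$T_f(\epsilon)\le t_0+2(6\sqrt n\,\Lambda)^n\bar J_f(\epsilon)\quad\text{for all }\epsilon>0.$$
*Hence $f(x_t)=O(t^{-1/n})$, and $f(x_t)=O(t^{-2/n})$ if $f$ is nondegenerate.*

(ii) *If $f$ is $\alpha$-Hölder with $0<\alpha\le1$, and PBT is applied to $f^{1/\alpha}$, then $f(x_t)=O(t^{-\alpha/n})$.*

*Proof* Point (i). Let $k_0$ be an iteration from which $a$ is constant, and let $t_0$ be the number of trials made before it. From then on, each iteration removes a largest element of $E_k$ and can add only smaller ones. So the diagonals of the divided cubes are nonincreasing.

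By (4), a trial with value above $\epsilon$ comes from dividing a cube with $d>\epsilon/\Lambda$. Therefore $T_f(\epsilon)\le t_0+3^n|\mathcal Q|$, where $\mathcal Q$ is the family of divided cubes with $d>\epsilon/\Lambda$.

If $y\in Q\in\mathcal Q$, then (4) gives $d_Q\ge(f(y)+\epsilon)/(2\Lambda)$. Almost every $y$ lies in at most one cube of each size, and $\operatorname{vol}Q=n^{-n/2}d_Q^n$. Summing a geometric series, we get

$$|\mathcal Q|=n^{n/2}\int_{\mathcal D}\sum_{Q\in\mathcal Q,\;Q\ni y}d_Q^{-n}\,dy\le\tfrac32(2\sqrt n\Lambda)^n\bar J_f(\epsilon).$$

This proves the bound. Since $t\le T_f(\epsilon)$ for every $\epsilon<f(x_t)$, the two rates follow from $\bar J_f(\epsilon)\le\epsilon^{-n}$ and from (3).

Point (ii). The preceding argument uses only that $a$ is eventually constant and that the objective is at most a constant times $d$ on each divided cube. Let $H$ be the Hölder constant and $\theta=f^{1/\alpha}$. A cube containing a minimum point has $\theta(c^i)\le H^{1/\alpha}d^i$, so $a$ is eventually constant. On a divided cube, $\theta\le(a^\alpha+H)^{1/\alpha}d$. Hence $\theta(x_t)=O(t^{-1/n})$. □

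### 3.2 Two thresholds: geometric convergence

With the second threshold, convergence on all Lipschitz functions is retained by Proposition 2, and nondegenerate functions are handled much faster.

**Proposition 4** *Let $b_0<\infty$ and let $f$ be nondegenerate. Then $f(x_t)=O(\kappa^t)$ for some $\kappa\in(0,1)$.*

*Proof* By Proposition 2, the trial points have an accumulation point $x^*\in X^*$. Fix $j$. The grid cubes of side $3^{-j}$ containing $x^*$ cover a neighborhood of $x^*$ in $\mathcal D$. One of them thus contains a trial point $x$ with $s_x<3^{-j}$, so that cube has been generated.

Choose $j$ with $\mu_2\sqrt n\,3^{-j}\le a_0$. From some iteration on, the partition has a cube containing $x^*$ with side at most $3^{-j}$. For this cube,

$$f(c^i)\le\mu_2(d^i)^2\le a_0d^i,$$

so $i\in E_k$ whenever $b\ge\mu_2$. Hence both $a$ and $b$ are eventually constant. From then on the diagonals of the divided cubes are nonincreasing, as in the proof of Proposition 3.

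A divided cube satisfies $\mu_1\operatorname{dist}(c^i,X^*)^2\le b(d^i)^2$. Since $X^*$ is finite and $b$ is bounded, the number of divided cubes of any one size is bounded by a constant. The diagonals therefore decrease geometrically with $k$, and (4) completes the proof. □

## 4 A lower bound for arbitrary algorithms

Throughout this section an algorithm is fixed. It need not be partition-based.

Let $\mathcal C$ be the class of nonnegative functions $f\in C^1(\mathcal D)$ which have exactly one zero $x_f^*$, lying in the interior of $\mathcal D$, and which are $C^\infty$ on $\mathcal D\setminus\{x_f^*\}$. Note that $\nabla f(x_f^*)=0$. The run on $f$ *hits* if one of its points equals $x_f^*$.

Fix a $C^\infty$ function $\phi:\mathbb R^n\to[0,1]$, equal to $1$ on $B(0;1/2)$, with support in $B(0;1)$ and $\|\nabla\phi\|\le4$. Put $\phi_{y,r}(x)=\phi((x-y)/r)$, and glue two nonnegative functions $u,v$ by

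$$[u,v]_{y,r}=(1-\phi_{y,r})u+\phi_{y,r}v.$$

This function equals $u$ outside $B(y;r)$ and $v$ on $B(y;r/2)$. On $B(y;r)$ it satisfies

$$\|\nabla[u,v]_{y,r}\|\le\max\{\|\nabla u\|,\|\nabla v\|\}+\frac4r\max\{u,v\}. \tag{5}$$

The proof has three ingredients. A rate whose constant depends on $f$ becomes uniform on a suitable subfamily. Exact hits can be made unlikely. Finally, a uniform rate forces the algorithm to visit every ball that could conceal a zero.

### 4.1 From a rate to a uniform bound

Let $g\in\mathcal C$, let $B\ni x_g^*$ be an open ball whose closure is interior to $\mathcal D$, and let $\eta>\sup_B\|\nabla g\|$. We call

$$\mathcal W(g,B,\eta)=\{f\in\mathcal C: f=g\text{ outside }B,\ \sup_B\|\nabla f\|<\eta\}$$

a *window*. Every member of this window has its zero in $B$. If $f$ is a member, $0<\eta'\le\eta$, and $B'$ is a small enough ball centered at $x_f^*$, then $\mathcal W(f,B',\eta')$ is a window contained in $\mathcal W(g,B,\eta)$.

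For $f\in\mathcal C$ and a rate $\psi$, let $S(f,\psi)$ be the event that the run on $f$ satisfies

$$f(x_t)\le\psi_t\quad\text{for every }t\text{ such that }x_f^*\notin\{x_1,\dots,x_t\}.$$

The next statement is a uniform boundedness principle. Its proof is related to the locking sequences of [3] and to the passage from asymptotic to worst-case bounds in [15].

**Proposition 5** *Suppose that the algorithm has the rate $\psi$ on $\mathcal C$. Then every window contains a window $\mathcal W$ such that, for some integer $m\ge1$,*

$$\mathbb P(S(f,m\psi))\ge2^{-m}\quad\text{for all }f\in\mathcal W.$$

*Proof* Suppose that this fails for $\mathcal W_0=\mathcal W(g_0,B_0,\eta_0)$. We construct nested windows $\mathcal W_m=\mathcal W(g_m,B_m,\eta_m)$ with $\eta_m=\min\{\eta_0,1/m\}$.

Given $\mathcal W_{m-1}$, choose $g_m\in\mathcal W_{m-1}$ with $\mathbb P(S(g_m,m\psi))<2^{-m}$. For $\rho>0$ consider the following event in the run on $g_m$:

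$$\text{for some }t,\quad x_1,\dots,x_t\notin B(x^*_{g_m};\rho)\ \text{ and }\ g_m(x_t)>m\psi_t. \tag{6}$$

As $\rho$ decreases to zero, these events increase to the complement of $S(g_m,m\psi)$. Choose $\rho\le1/m$ so small that (6) has probability above $1-2^{-m}$, that $B_m=B(x^*_{g_m};\rho)$ has its closure in $B_{m-1}$, and that $\mathcal W_m$ is a window contained in $\mathcal W_{m-1}$.

The balls $B_m$ have exactly one common point $z$. Define $f(z)=0$, and $f=g_m$ outside $B_m$ for each $m$. This is consistent because the windows are nested. The function $f$ is positive and $C^\infty$ away from $z$.

Near each point of $B_m\setminus\{z\}$, $f$ coincides with some $g_j\in\mathcal W_m$. Hence $\|\nabla f\|\le1/m$ and $f\le2/m^2$ on $B_m\setminus\{z\}$. So $f$ is continuous at $z$ and its gradient tends to zero there. It follows that $f\in\mathcal C$.

By Property 1, on the event (6) the run on $f$ has $f(x_t)>m\psi_t$ for the same $t$. Thus $\mathbb P(\sup_tf(x_t)/\psi_t\le m)<2^{-m}$ for every $m$. The supremum is then infinite almost surely, contrary to the hypothesis. □

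### 4.2 Regions that must be sampled

An algorithm that finds the minimum point exactly never needs another poor trial. A small change of variables makes this unlikely.

**Proposition 6** *Let $g\in\mathcal C$ and $\gamma>0$, and let $B_0$ be a ball centered at $x_g^*$ whose closure is interior to $\mathcal D$. There is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside $B_0$ and with $\|D\Phi-I\|\le1/2$, such that the run on $g\circ\Phi\in\mathcal C$ hits with probability at most $\gamma$.*

*Proof* Starting from $\Phi_0=\mathrm{id}$ and $B_0$, we construct diffeomorphisms $\Phi_k$ and nested balls $B_k=B(z_k;\rho_k)$, where $z_k=\Phi_k^{-1}(x_g^*)$. Put $g_k=g\circ\Phi_k$. Let $q_k$ be the probability that one of the first $k$ points of the run on $g_k$ lies in $B_k$, so that $q_0=0$.

Given stage $k$, set

$$\Phi_{k+1}(x)=\Phi_k\big(x-\phi_{z_k,\rho_k}(x)w\big).$$

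We choose the vector $w$ so that:

- $\|w\|<\rho_k/2$;
- $\Phi_{k+1}-\Phi_k$ and its derivatives up to order $k+1$ have norm at most $2^{-k-2}$;
- $z_k+w$ is not an atom of the distribution of the $(k+1)$-th point of the run on $g_k$.

The first two conditions hold for all small $w$, and the third excludes only countably many values. We then have $\|D\Phi_{k+1}-I\|\le1/2$, so $\Phi_{k+1}$ is a diffeomorphism. Moreover $z_{k+1}=z_k+w\in B_k$, and $g_{k+1}=g_k$ outside $B_k$.

Outside an event of probability $q_k$, the runs on $g_k$ and $g_{k+1}$ share their first $k+1$ points, and the first $k$ of them avoid $B_k$. So the run on $g_{k+1}$ reaches $z_{k+1}$ within $k+1$ trials with probability at most $q_k$. We can therefore choose $\rho_{k+1}$ so small that $B_{k+1}\subset B_k$ and $q_{k+1}\le q_k+\gamma2^{-k-1}$.

The maps $\Phi_k$ converge with all derivatives to a map $\Phi$ with $\|D\Phi-I\|\le1/2$. It is a diffeomorphism, and $\Phi=\Phi_k$ outside $B_k$. Hence the zero of $g\circ\Phi$ lies in every $B_k$. By Property 1, the run on $g\circ\Phi$ hits within $k$ trials with probability at most $q_k\le\gamma$. Letting $k\to\infty$ completes the proof. □

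Next we build competitors of $f$ that have the same optimal value. Let $f\in\mathcal C$ and $\gamma\in(0,1]$, and put $M=\lceil4/\gamma\rceil$. Let $H$ be an open ball whose closure is interior to $\mathcal D$ and does not contain $x_f^*$. Let $r$ be the radius of $H$ divided by $M$, and place disjoint balls $B(y_1;r),\dots,B(y_M;r)$ along a diameter of $H$. For $s$ so small that $B(x_f^*;s)\subset\mathcal D\setminus\bar H$, define

$$f_s=[f,s^2]_{x_f^*,s},\qquad g_{s,j}=\big[f_s,\|\cdot-y_j\|^2\big]_{y_j,r}. \tag{7}$$

The function $f_s$ is $C^\infty$ and positive on $\mathcal D$, and $g_{s,j}\in\mathcal C$ has its zero at $y_j$. By (5) and $\nabla f(x_f^*)=0$,

$$\lim_{s\to0}\ \sup_{B(x_f^*;s)}\|\nabla g_{s,j}\|=0. \tag{8}$$

The smaller $s$ is, the longer the algorithm takes to notice that the zero of $f$ has been removed. To keep its rate, it must visit $H$ before it notices.

**Proposition 7** *Suppose that the run on $f$ hits with probability at most $\gamma/4$. Suppose also that, for some rate $\psi$, we have $\mathbb P(S(g_{s,j},\psi))\ge\gamma$ for all $j$ and all sufficiently small $s$. Then the run on $f$ visits $H$ with probability at least $\gamma/4$.*

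*Proof* Let $v=\min_{\bar H}f>0$, and choose $t_1$ such that $\psi_t<v$ for $t>t_1$. Let $F_s$ be the event that the run on $f$ visits $B(x_f^*;s)$ within $t_1$ trials. As $s$ decreases to zero, $F_s$ decreases to the event of a hit within $t_1$ trials. Fix $s$ so small that $\mathbb P(F_s)\le\gamma/2$ and the hypothesis on the $g_{s,j}$ applies.

Let $\tau\le\infty$ be the first index at which the run on $f_s$ visits $H$. Since the balls $B(y_j;r)$ are disjoint, there is a $j$ such that, in this run,

$$\mathbb P\big(\tau<\infty,\ x_\tau\in B(y_j;r)\big)\le1/M\le\gamma/4. \tag{9}$$

Write $g=g_{s,j}$. The runs on $g$ and $f_s$ coincide up to and including index $\tau$. The event $S(g,\psi)$ fails in each of the following two cases.

- If $\tau=\infty$, then $g(x_t)\ge\min f_s>0$ for all $t$, while $\psi_t\to0$.
- If $t_1<\tau<\infty$ and $x_\tau\notin B(y_j;r)$, then $y_j$ has not been reached, and $g(x_\tau)=f(x_\tau)\ge v>\psi_\tau$.

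Together with (9), this gives $\mathbb P(\tau\le t_1)\ge3\gamma/4$. Outside $F_s$, the runs on $f$ and $f_s$ share their first $t_1$ points. Hence the run on $f$ visits $H$ with probability at least $3\gamma/4-\gamma/2=\gamma/4$. □

### 4.3 The lower bound

We can now prove the main result. The final counting step, in which each trial accounts for a bounded amount of the measure $f^{-n}dy$, is the one used for certified algorithms in [16, Lemma 1].

**Proposition 8** *Suppose that an algorithm, deterministic or randomized, has some rate on $\mathcal C$. For every $h\in\mathcal C$ and $\rho>0$ there are $f\in\mathcal C$ and $c_0>0$ such that:*

(i) *$f=h$ outside $B(x_h^*;\rho)$, and $\|\nabla f-\nabla h\|\le\rho$ on $\mathcal D$;*

(ii) *$f=h\circ\Theta$ near $x_f^*$ for a $C^\infty$ diffeomorphism $\Theta$, and $J_f(\epsilon)\asymp J_h(\epsilon)$ as $\epsilon\to0$;*

(iii) *for all sufficiently small $\epsilon>0$,*
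$$\mathbb P\big(N_f(\epsilon)\ge c_0J_f(2\epsilon)\big)\ge c_0.$$

*Proof* Points (i) and (ii). Take a window $\mathcal W(h,B',\rho/2)$, where $B'$ is centered at $x_h^*$ and has radius at most $\rho$. All its members satisfy (i). By Proposition 5 it contains a window $\mathcal W=\mathcal W(g,B,\eta)$ for which there are a rate $\psi$ and a $\gamma\in(0,1)$ with

$$\mathbb P(S(u,\psi))\ge\gamma\quad\text{for all }u\in\mathcal W. \tag{10}$$

Let $z=x_g^*$ and $\tilde h(x)=h(x-z+x_h^*)$. Both $g$ and $\tilde h$ vanish at $z$, together with their gradients. By (5), the function $f_1=[g,\tilde h]_{z,\delta}$ belongs to $\mathcal W$ for small $\delta$. It equals $\tilde h$ near its zero $z$.

Choose a ball $B_0\subset B$, centered at $z$, on which $\|\nabla f_1\|\le\eta/2$. Proposition 6 gives a function $f=f_1\circ\Phi$ whose run hits with probability at most $\gamma/4$. Since $\Phi(B_0)=B_0$ and $\|D\Phi\|\le3/2$, we have $f\in\mathcal W$. Near $x_f^*$ we have $f=h\circ\Theta$, with $\Theta=\Phi-z+x_h^*$.

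Because $f(x)=O(\|x-x_f^*\|)$, the integral $J_f(\epsilon)$ tends to infinity as $\epsilon\to0$. The complement of any neighborhood of $x_f^*$ contributes only a bounded amount to it. The same holds for $h$, so the change of variables $\Theta$ gives $J_f\asymp J_h$.

Point (iii). Put

$$M=\lceil4/\gamma\rceil,\qquad K=12M/\eta,\qquad\sigma=\min\{1/(2K),\eta/8\}.$$

Choose $\rho_1\in(0,\eta/8]$ such that $B(x_f^*;2\rho_1)\subset B$ and $\|\nabla f\|\le\sigma$ on $B(x_f^*;2\rho_1)$. For $0<\|y-x_f^*\|<\rho_1$, let

$$H_y=B(y;Kf(y)).$$

The radius of $H_y$ is at most $K\sigma\|y-x_f^*\|\le\|y-x_f^*\|/2$. So the closure of $H_y$ lies in $B(x_f^*;2\rho_1)\setminus\{x_f^*\}$, and

$$\tfrac12f(y)\le f(x)\le\tfrac32f(y)\quad\text{for }x\in H_y. \tag{11}$$

Form the functions (7) with $H=H_y$, so that $r=Kf(y)/M\le\eta/16$. By (5) and (11), on $B(y_j;r)$ we have

$$\|\nabla g_{s,j}\|\le\max\{\sigma,2r\}+4\max\Big\{\frac{3M}{2K},r\Big\}\le\frac\eta8+\frac\eta2<\eta.$$

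In view of (8), $g_{s,j}\in\mathcal W$ for all small $s$. By (10) and Proposition 7, the run on $f$ visits $H_y$ with probability at least $\gamma/4$.

Now let $Y=\{y\in B(x_f^*;\rho_1):f(y)>2\epsilon\}$ and $\nu(dy)=f(y)^{-n}dy$. For small $\epsilon$ we have $J_f(2\epsilon)/2\le\nu(Y)<\infty$. Let $V$ be the random set of those $y\in Y$ for which $H_y$ is visited. Fubini's theorem gives $\mathbb E\,\nu(V)\ge\gamma\nu(Y)/4$. Since $\nu(V)\le\nu(Y)$, it follows that

$$\mathbb P\big(\nu(V)\ge\gamma\nu(Y)/8\big)\ge\gamma/8. \tag{12}$$

If a trial point $x$ lies in $H_y$ with $y\in Y$, then (11) gives

$$f(x)>\epsilon,\qquad\|y-x\|<2Kf(x),\qquad f(y)\ge\tfrac23f(x).$$

For a given $x$, the set of such $y$ therefore has $\nu$-measure at most $\omega_n(3K)^n$. Hence $\nu(V)\le\omega_n(3K)^nN_f(\epsilon)$. Combining this with (12) proves (iii). □

Together, Propositions 2 and 8 determine the least order of $N_f$ that an algorithm with a rate on $\mathcal C$ can guarantee for each local shape. The two bounds differ only by constant factors in the value and in the argument of $J_f$. By Proposition 3, the order of $T_f$ is determined as well whenever $\bar J_f(\epsilon)\asymp J_f(2\epsilon)$, as in (3).

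## 5 Consequences and conclusions

Take any sequence $\epsilon_j\to0$. Since $\mathbb P(\limsup E_j)\ge\limsup\mathbb P(E_j)$ for any events $E_j$, point (iii) of Proposition 8 implies that, with probability at least $c_0$,

$$\text{for infinitely many }j\text{ there is a }t\ge c_0J_f(2\epsilon_j)\text{ with }f(x_t)>\epsilon_j. \tag{13}$$

As in [9], we may also pass from $f$ to $\theta=f^p$. Let $\mathcal C_p=\{\theta^{1/p}:\theta\in\mathcal C\}$. An algorithm with the rate $\psi$ on $\mathcal C_p$, viewed as an algorithm for $\theta$, has the rate $\psi^p$ on $\mathcal C$. Below, $\bar x$ is the center of $\mathcal D$, and $\mathcal M$ is the class of $C^\infty$ functions with $f^*=0$ whose minimum point is unique, is interior and has a positive definite Hessian.

The first consequence gives the exact price of a rate on $\mathcal C_p$ for the functions of $\mathcal M$.

**Corollary 1** *Let $p>1/2$. If an algorithm has some rate on $\mathcal C_p$, there is an $f\in\mathcal M$ such that, with positive probability,*

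$$\limsup_{t\to\infty}\ t^{2/(n(2p-1))}f(x_t)>0.$$

*Conversely, PBT with $b_0=\infty$, applied to $f^p$, has a rate on $\mathcal C_p$ and gives $f(x_t)=O(t^{-2/(n(2p-1))})$ for every $f\in\mathcal M$.*

*Proof* Apply Proposition 8 with $h(x)=\|x-\bar x\|^{2p}$, which belongs to $\mathcal C$, and call the resulting function $\theta$. Near its zero, $f=\theta^{1/p}$ equals $\|\Theta(x)-\bar x\|^2$. Elsewhere it is smooth and positive, so $f\in\mathcal M$. By (3), $J_\theta(\epsilon)\asymp\epsilon^{-n(2p-1)/(2p)}$. The first assertion follows from (13), applied to $\theta$.

If $f\in\mathcal M$, then $f^p\in\mathcal C$ and $f^p$ satisfies (2) with $q=2p$. The converse therefore follows from Proposition 3(i) and (3). □

The restriction $p>1/2$ cannot be dropped. For $f\in\mathcal M$ the function $\sqrt f$ is Lipschitz and $\bar J_{\sqrt f}(\epsilon)=O(\log(1/\epsilon))$. Thus for $p=1/2$, Proposition 3 gives both a rate on $\mathcal C_p$ and geometric convergence on $\mathcal M$.

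Taking $p=1$ in Corollary 1 gives the alternative announced in the abstract.

**Corollary 2** *Suppose that an algorithm satisfies $f(x_t)=o(t^{-2/n})$ almost surely for every $f\in\mathcal M$. Then for every rate $\psi$ there is a $C^1$ function $f\in\mathcal C$ such that $\limsup_tf(x_t)/\psi_t=\infty$ almost surely.*

This applies to PBT with $b_0<\infty$. By Proposition 2, that algorithm obeys the same bound on the number of poor trials as the version with $b_0=\infty$. Its slowness comes from postponing some of them.

The next consequence shows that a rate on a Hölder class limits the speed even on $C^\infty$ functions.

**Corollary 3** *Let $0<\alpha\le1$, and suppose that an algorithm has some rate on the $\alpha$-Hölder functions with $f^*=0$. For every rate $\chi$ with $\chi_t=o(t^{-\alpha/n})$ there is an $f\in C^\infty(\mathcal D)$ with $f^*=0$ such that $\limsup_tf(x_t)/\chi_t=\infty$ with positive probability.*

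*Proof* Put $p=1/\alpha$. The functions of $\mathcal C_p$ are $\alpha$-Hölder, so the algorithm has a rate on $\mathcal C_p$.

Choose numbers $v_j>0$ with $v_j\le4^{-j^2}$ and $v_{j+1}\le v_j/2$, so small that

$$\chi_t\le v_j/j\quad\text{for all }t\ge t_j:=j^{-1}4^{-jn}v_j^{-np}. \tag{14}$$

This is possible because $t_j^{-1/(np)}=(j4^{jn})^{1/(np)}v_j$ and $\chi_t=o(t^{-1/(np)})$.

Let $\beta$ be a smooth nondecreasing function, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put

$$u(x)=\sum_{j\ge1}v_j\,\beta(4^j\|x-\bar x\|).$$

The series converges with all derivatives, and $u$ vanishes only at $\bar x$. Hence $h=u^p\in\mathcal C$. On the shell $4^{-j}/2\le\|x-\bar x\|\le4^{-j}$ we have $v_j\le u\le2v_j$. So, with $\epsilon_j=v_j^p/3$, the integral $J_h(2\epsilon_j)$ is at least a constant times $4^{-jn}v_j^{-np}$.

Let $\theta$ be the function that Proposition 8 provides for $h$. Then $f=\theta^{1/p}$ is $C^\infty$, since it equals $u\circ\Theta$ near its zero. For large $j$ we have $c_0J_\theta(2\epsilon_j)\ge t_j$. By (13) and (14), with positive probability there are infinitely many $j$ for which some $t\ge t_j$ satisfies $f(x_t)>v_j/3\ge j\chi_t/3$. □

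In particular, the rates $t^{-\alpha/n}$ of Proposition 3 are optimal among rates that hold almost surely. No algorithm attains two of them for different exponents $\alpha$.

Finally, the dependence of $t_0$ on $f$ in Proposition 3 is unavoidable, in the sense that $t_0$ cannot be bounded in terms of $L$, $a_0$ and $n$.

**Corollary 4** *No algorithm has, for every $L$, a rate $\psi^L$ such that almost surely $f(x_t)\le\psi^L_t$ for all $t$, whenever $f\in\mathcal C$ is $L$-Lipschitz.*

*Proof* Suppose that such an algorithm exists. By Proposition 6 there is an $f\in\mathcal C$ whose run hits with probability at most $1/4$. Let $H$ be any ball as in (7), and take $\gamma=1$. By (5) and (8), the functions $g_{s,j}$ have a common Lipschitz constant for small $s$. Proposition 7 then shows that the run on $f$ visits $H$ with probability at least $1/4$.

Choose infinitely many disjoint such balls in a region where $f$ is bounded away from zero. With probability at least $1/4$, infinitely many of them are visited. This contradicts $f(x_t)\to0$. □

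The value $f^*$ can thus be used in two ways. It can replace the Lipschitz constant and give a rate for all trial points, at the cost of Lipschitz branch and bound. Alternatively, it can give geometric convergence on nondegenerate functions while keeping convergence on all Lipschitz functions, at the cost of every rate on $C^1$ functions. Corollary 2 shows that any improvement on the order $t^{-2/n}$ already carries this second cost.

We have not determined the order of $T_f$ for functions so flat that $\bar J_f$ is of larger order than $J_f$. The constants in our upper bounds grow at least exponentially with $n$, and we make no claim about numerical performance. Noisy evaluations, and the best rates on classes defined by higher derivatives, are not treated here.
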